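# The Capture Exponent in Abductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive learning (ABL) trains a predictor on labels inferred from its own outputs, so it can become committed to a wrong explanation. Gao and Jiang showed that the commitment is irreversible once all constraints hold jointly with probability above one half. With $m$ queries, this requires an average query loss of order $1/m$. We determine how far that requirement can be relaxed for queries of bounded size and adaptive Gram matrices with eigenvalue ratio at most $\kappa$. Among states that fit each query, capture is decided, up to constant factors, by the weak $\ell^p$ norm of the query losses. The exponent $p=p(\kappa)$ lies strictly between 1 and 2 and is characterized exactly by a planar differential equation. The matching lower bound is a cascade of isospectral updates that concentrates the residual on ever fewer queries until a label changes. For a fixed Gram matrix, the exponent is 2. As a consequence, ordinary gradient descent reaches an irreversible state at time $\Theta(m^{1/p})$, while the half-evidence test passes only at time $\Theta(m)$.

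## 1 Introduction

Abductive learning couples a perception model with a logical reasoner (Zhou, 2019). The model proposes concept labels, the reasoner revises them to agree with observed outcomes, and the revised labels become training targets. Several labelings may explain the same outcomes, including ones with the wrong semantics (Marconato et al., 2023). It therefore matters when the learner's choice stops being correctable.

Gao and Jiang (2026) call this event *capture* and give a certificate for it. Suppose that compatible explanations differ pairwise in at least two labels. Once the *legal evidence*, the predicted probability of satisfying all constraints, exceeds $1/2$, no admissible sequence of Gram matrices can change a label. They also prove that no smaller threshold on this single number guarantees label preservation.

Legal evidence, however, is a product over queries. A model that satisfies each of a million queries with probability $0.9999$ has evidence near $e^{-100}$. Testing queries one at a time is not sound either, because off-diagonal Gram entries let progress on many queries pay for damage to one. On six-query instances, Gao and Jiang bound the delay between true irreversibility and their certificate empirically, with a median bound of 26.6% of the certification time. How the capture region scales with the number of queries was left undetermined.

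We settle this question in their model, for disjoint queries of bounded size. The answer depends on the ratio $\kappa$ of the spectral bounds, and on whether the Gram matrix may keep changing (Table 1). Appendix A discusses earlier work.

**Table 1.** What decides label preservation among states that fit every query.

| Later Gram matrices | Statistic of the loss vector $V$ | Threshold for $m$ equal losses |
|---|---|---|
| Scalar, $\kappa=1$ | none needed | constant |
| One fixed matrix, $\kappa>1$ | $\lVert V\rVert_2$ | $\Theta(m^{-1/2})$ |
| Adaptive, $\kappa>1$ | $\lVert V\rVert_{p(\kappa),\infty}$ | $\Theta(m^{-1/p(\kappa)})$ |
| Half-evidence test (sufficient only) | $\lVert V\rVert_1$ | $(\log 2)/m$ |

The paper makes four contributions.

- **A critical exponent.** We characterize $p(\kappa)$, bound it explicitly, and show that $p(\kappa)-1\sim(\log\kappa)/\sqrt\kappa$ for large $\kappa$ (Section 3.1).
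- **A per-query certificate.** A small weak $\ell^p$ norm guarantees capture, uniformly in the number of queries and the step size (Section 3.2).
- **A matching lower bound.** From every fitted state with a large weak $\ell^p$ norm, isospectral Grams can change a label (Section 4).
- **Adaptivity and delay.** Fixed Grams have exponent 2, and the half-evidence test can be late by a factor $\Theta(m^{1-1/p})$ (Section 5).

## 2 Training Dynamics and Per-Query Losses

### 2.1 Queries and admissible updates

We use the native model of Gao and Jiang, which follows He et al. (2024), with the product structure of their bag experiments. The $N$ logits $y_i$ are partitioned into queries $I_1,\dots,I_m$ of size at most $b$, where $b\ge2$. Query $j$ has a nonempty set $\mathcal C_j\subseteq\{\pm1\}^{I_j}$ of legal assignments, any two of which differ in at least two labels. Count constraints are an example. The legal explanations form $\mathcal C=\prod_j\mathcal C_j$.

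With $\sigma$ the logistic function, the evidence and loss of query $j$ are
$$
\mathcal E_j(y)=\sum_{z\in\mathcal C_j}\prod_{i\in I_j}\sigma(z_iy_i),\qquad V_j(y)=-\log\mathcal E_j(y).
$$
The half-evidence test $\prod_j\mathcal E_j>1/2$ reads $\|V\|_1<\log2$.

Training against exact posterior marginals has residual $R=\nabla\Phi$, where $\Phi=-2\sum_jV_j$. A continuation is *admissible* if
$$
y_{t+1}=y_t+\eta K_tR(y_t),\qquad 0\prec\kappa_-I\preceq K_t\preceq\kappa_+I,\qquad \eta\kappa_+(b+1)<4. \tag{1}
$$
The symmetric matrices $K_t$ may depend on the history. The last condition is Gao and Jiang's step bound for disjoint bags. We assume $\kappa=\kappa_+/\kappa_->1$ unless stated otherwise.

A query is *fitted* if $\mathcal E_j\ge2/3$, and a state is fitted if all its queries are. The signs $z$ of a fitted state form a legal explanation (Lemma 1). The state is *captured* if every admissible continuation keeps the signs $z$ and satisfies $z_iy_{i,t}\to\infty$ for all $i$.

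### 2.2 The steps that a Gram matrix can produce

Relative to a legal explanation $z$, define margins, odds and signed residuals by
$$
x_i=z_iy_i,\qquad a_i=e^{-x_i},\qquad g_i=z_iR_i/2 .
$$
Put
$$
\lambda=\eta(\kappa_++\kappa_-)<3,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad \gamma=\sqrt{1-\delta^2}=\frac{2\sqrt\kappa}{\kappa+1}.
$$
Every admissible step has the form
$$
x^+=x+\lambda(g+e),\qquad \|e\|_2\le\delta\|g\|_2 \tag{2}
$$
(Lemma 2). We call $\lambda t$ the training time after $t$ steps.

Near the endpoint, $g_i\approx a_i$, so each label has its own restoring force. The queries interact only through $e$. All of them contribute to its allowed size, but it can be directed at a few.

Throughout, $c,C>0$ denote constants that may change from line to line. These and the constants in $O(\cdot)$ and $\asymp$ depend only on $b$ and $\kappa$.

## 3 Which States Are Captured?

### 3.1 The critical exponent

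For $p\in(1,2)$, consider the planar system
$$
\dot w=w(1+w-h),\qquad \dot h=(p-w)h+\delta^2w^2. \tag{3}
$$
Exactly one orbit leaves the origin into $w>0$ with $h/w^2\to\delta^2/(2-p)$. We call it the *regular orbit*. The only equilibrium with $w>0$ is $(w_*,1+w_*)$, where $w_*$ is the positive root of
$$
f(w)=p+(p-1)w-\gamma^2w^2 .
$$
We call $p$ *critical* if the regular orbit stays below the line $h=1+w$ and converges to this equilibrium.

**Theorem 1 (Critical exponent).** *For each $\kappa>1$ there is exactly one critical value $p=p(\kappa)$. It is nonincreasing in $\kappa$, and*
$$
1+\frac{2\sqrt\kappa}{\kappa+1}\;\le\;p(\kappa)\;<\;2-\frac1{16}\Big(\frac{\kappa-1}{\kappa+1}\Big)^2. \tag{4}
$$
*As $\kappa\to\infty$, $p(\kappa)=1+(1+o(1))(\log\kappa)/\sqrt\kappa$.*

In particular, $2-p(\kappa)$ has order $(\kappa-1)^2$ as $\kappa\downarrow1$. For $\kappa=16$, the ratio in Gao and Jiang's capture experiments, (4) gives $1/p\le0.68$.

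The system describes one coordinate in the most efficient attack on a label. If time $\tau$ remains until the attack ends, then $w=\tau a_i$ is the rescaled uncertainty of the coordinate, and $h=-\tau e_i$ is the rescaled push against it.

### 3.2 A certificate from the sorted losses

For a nonnegative vector with sorted entries $V_{(1)}\ge V_{(2)}\ge\cdots$, the weak $\ell^p$ norm is
$$
\|V\|_{p,\infty}=\max_k k^{1/p}V_{(k)}\le\|V\|_1 .
$$

**Theorem 2 (Weak $\ell^p$ capture).** *Let $p=p(\kappa)$. There are $c_*,C>0$, depending only on $b$ and $\kappa$, such that every state with $\|V(y_0)\|_{p,\infty}\le c_*$ is fitted and captured. Every admissible continuation from it satisfies*
$$
\sup_{t\ge0}\|V(y_t)\|_{p,\infty}\le C\,\|V(y_0)\|_{p,\infty}.
$$

The test only sorts losses that training already computes. It certifies states with legal evidence as small as $\exp(-c_*m^{1-1/p})$. This is consistent with the optimality of $1/2$, which concerns tests that see only the product of the evidences.

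The proof tracks a separate sum $\sum_iH(\tau a_i)$ for each time scale $\tau$, with $H$ built from the critical orbit. The first of these sums to reach a prescribed ceiling must be strictly decreasing at that moment, so none can reach it. Appendix D carries this out for the exact discrete updates.

## 4 One Spectrum, Revised Labels

The converse holds state by state, for every family of queries. It needs only the isospectral matrices
$$
K=\kappa_+I-(\kappa_+-\kappa_-)uu^\top,\qquad \|u\|_2=1, \tag{5}
$$
which is the family Gao and Jiang use for their adaptive continuations.

**Theorem 3 (Isospectral revision).** *Let $p=p(\kappa)$. There is $C_*$, depending only on $b$ and $\kappa$, with the following properties.*

1. *From every fitted state with $\|V\|_{p,\infty}\ge C_*$, some continuation with Grams in (5) changes a label.*
2. *Suppose $k\ge1$ queries of a fitted state $y$ have loss at least $C_*k^{-1/p}$. Let $D$ be a nonempty set of coordinates in any one query, with $|y_i|\le k^{1/3}$ on $D$. Then some continuation with Grams in (5) reverses exactly the labels in $D$. If the new assignment is legal, the continuation converges to it.*

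Theorems 2 and 3 place the captured fitted states between two weak $\ell^p$ balls with a bounded ratio of radii. Thus no sound certificate for fitted states, even one that reads every logit, can improve on Theorem 2 by more than a constant factor.

**Example 1 (Pair counts).** Take $m$ pairs, each known to contain one positive label. Give all coordinates of a legal explanation the same margin $\mu\ge2$. If $\mu\ge\frac1p\log m+C$, the explanation is captured. If $\mu\le\frac1p\log m-C$, any prescribed pair can be permanently swapped. The half-evidence test needs $\mu\ge\log m-O(1)$.

The idea of the construction is as follows. Suppose a large group of coordinates has residual norm $G$. A much smaller group can be moved before the large one changes appreciably. By (2), it can be pushed toward uncertainty until its own residual norm nears $G\delta/\gamma$. The total norm is then about $G/\gamma>G$, which permits a stronger push on a still smaller group. Repeating this over order $\log m$ scales gives a polynomial gain for every $\kappa>1$. Appendix E implements the optimal version, in which all the groups follow rescaled copies of the critical orbit.

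## 5 Adaptivity and the Delay of Certification

### 5.1 Fixed Grams have a different exponent

**Proposition 4 (Fixed Grams).**

1. *There is $c_b>0$, depending only on $b$, such that if $\|V(y_0)\|_2\le c_b\kappa^{-(s+1)/2}$, every admissible continuation that changes its Gram at most $s$ times preserves the labels and converges to their endpoint.*
2. *There is $C$ such that, from every fitted state with $\|V\|_2\ge C$, some fixed admissible Gram changes a label.*

Revising a state whose $m$ losses all have order $m^{-1/p}$ therefore requires at least $(2/p-1)\log m/\log\kappa-O(1)$ changes of Gram. For large $m$, an experiment that swaps in one new Gram cannot detect that such a state is still revisable.

### 5.2 Half evidence can be polynomially late

Along a trajectory, let $T_*$ be the first captured step. Let $T_{1/2}$ be the first step with legal evidence above $1/2$.

**Corollary 1 (Certification delay).** *Assume $\eta\kappa_+(b+1)\le2$.*

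1. *Every admissible trajectory of fitted states has $\lambda T_*\le Cm^{1/p(\kappa)}$.*
2. *Fix $\mu$. Run $K_t\equiv\frac12(\kappa_++\kappa_-)I$ from a fitted state with $\|y_0\|_\infty\le\mu$. For all sufficiently large $m$,*
$$
\lambda T_*\asymp m^{1/p(\kappa)},\qquad \lambda T_{1/2}\asymp m .
$$

In the second case, the relative delay $(T_{1/2}-T_*)/T_{1/2}$ tends to one.

## 6 Conclusion

With many queries, an explanation becomes irreversible when its losses enter a weak $\ell^{p(\kappa)}$ ball. The exponent 1 of the half-evidence test is the limit of $p(\kappa)$ as $\kappa\to\infty$, and is suboptimal for every finite $\kappa$.

The results require disjoint queries of bounded size and nonsingular Grams, whereas Gao and Jiang's certificate needs neither. The constants are not optimized, so their test may pass first when $m$ is small. The lower bound uses designed Grams and does not show that a standard optimizer produces the cascade. We do not know a closed form for $p(\kappa)$. All results are analytic, and none relies on numerical computation.

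## References

- K. Astala. Area distortion of quasiconformal mappings. *Acta Mathematica*, 1994.
- K. Astala, D. Faraco and L. Székelyhidi Jr. Convex integration and the $L^p$ theory of elliptic equations. *Annali della Scuola Normale Superiore di Pisa*, 2008.
- G. I. Barenblatt. *Scaling, Self-Similarity, and Intermediate Asymptotics*. Cambridge University Press, 1996.
- D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 1984.
- E. de Klerk, F. Glineur and A. B. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM Journal on Optimization*, 2020.
- E.-H. Gao and Y. Jiang. Explanation selection in abductive learning. arXiv:2611.30970, 2026.
- H.-Y. He, H. Sun, Z. Xie and M. Li. Ambiguity-aware abductive learning. *ICML*, 2024.
- A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 2007.
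- E. Marconato, S. Teso, A. Vergari and A. Passerini. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. *NeurIPS*, 2023.
- K. Neymeyr. A geometric theory for preconditioned inverse iteration I. *Linear Algebra and its Applications*, 2001.
- M. Scott et al. Design criteria for SGD preconditioners: Local conditioning, noise floors, and basin stability. arXiv:2511.19716, 2025.
- O. Shamir. Gradient methods never overfit on separable data. *JMLR*, 2021.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- E. van Krieken, P. Minervini, E. M. Ponti and A. Vergari. On the independence assumption in neurosymbolic learning. *ICML*, 2024.
- P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.
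- J. Xu, Z. Zhang, T. Friedman, Y. Liang and G. Van den Broeck. A semantic loss function for deep learning with symbolic knowledge. *ICML*, 2018.
- Z.-H. Zhou. Abductive learning: Towards bridging machine learning and logical reasoning. *Science China Information Sciences*, 2019.

## Appendix A Related Work

**Capture in ABL.** The closest work is Gao and Jiang (2026). The model, the notion of capture, the family (5) and the question of certification delay come from that paper. So do the argument for Lemma 1(c) and the descent inequality (7) below. The objective is the semantic loss of Xu et al. (2018), whose minimizers were described by van Krieken et al. (2024).

**Variable preconditioners and relative errors.** The description of preconditioned steps by a ball or cone, and their realization by reflections, are due to Neymeyr (2001) and Knyazev and Lashuk (2007). Update (2) is also the relative-error model of de Klerk et al. (2020) and Vernimmen and Glineur (2025). Those works bound aggregate quantities such as objective values and gradient norms. Scott et al. (2025) study basin stability under a fixed preconditioner. Here the quantity of interest is the worst excursion of a single coordinate, as a function of the dimension.

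**Margins.** Soudry et al. (2018) and Shamir (2021) analyze margin growth under gradient descent on separable data. Our results also cover the supervised logistic loss under (1), by taking queries with one coordinate and one legal label.

**Origins of the method.** Proving a sharp inequality through a special function that solves an extremal equation follows Burkholder (1984). Exponents selected by a connecting orbit are typical of self-similarity of the second kind (Barenblatt, 1996). A critical weak $L^p$ exponent that depends on an ellipticity ratio also occurs for quasiconformal maps and planar elliptic equations (Astala, 1994; Astala et al., 2008). We borrow these viewpoints but use no theorem from these works.

## Appendix B Proof Roadmap and Common Tools

Appendix C shows that a critical value exists. Appendices D and E prove Theorems 2 and 3 for *any* critical value. Uniqueness is then deduced at the end of Appendix E. Appendix F proves the results of Section 5.

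**Lemma 1 (One query).** *Fix a query $j$ and write $\bar a=\max_{i\in I_j}a_i$. In (a) and (b), $z$ is any legal assignment.*

*(a) Always $|g_i|\le1$. If $\bar a\le1$, then $|g_i-a_i|\le2^ba_i\bar a$ and $|\partial g_i/\partial x_k|\le2^ba_i$.*

*(b) If $\bar a\le\alpha_b:=2^{-b-1}/b$, then $0\preceq-\partial g/\partial x\preceq\bar aI$.*

*(c) If the query is fitted, its sign vector is legal. Relative to that vector,*
$$
a_i\le\tfrac12,\qquad \tfrac29a_i\le g_i\le a_i,\qquad \tfrac23\bar a\le V_j\le b\bar a,
$$
*and increasing any margins keeps the query fitted. Conversely, the query is fitted if $b\bar a\le\log\frac32$ relative to a legal assignment.*

*Proof.* Let $\zeta_i\in\{0,1\}$ indicate disagreement with $z_i$ under the posterior, whose weights are proportional to $\prod_ia_i^{\zeta_i}$. Differentiation gives
$$
g_i=\frac{a_i}{1+a_i}-\mathbb E\zeta_i,\qquad
-\frac{\partial g}{\partial x}=\operatorname{diag}\Big(\frac{a_i}{(1+a_i)^2}\Big)-\operatorname{Cov}(\zeta).
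$$
The assignment $z$ has weight 1, and every other legal assignment has at least two disagreements. Hence $\mathbb E\zeta_i\le2^{b-1}a_i\bar a$ when $\bar a\le1$. Parts (a) and (b) follow from $|\operatorname{Cov}(\zeta_i,\zeta_k)|\le\mathbb E\zeta_i$ and $0\preceq\operatorname{Cov}(\zeta)\preceq b\operatorname{diag}(\mathbb E\zeta_i)$.

For (c), let $\pi=\sigma(|y_i|)$. Let $A_+$ and $A_-$ be the probabilities of legality given the more likely and the less likely label at $i$. The distance condition gives $A_++A_-\le1$, so
$$
\tfrac23\le\mathcal E_j=\tfrac12(A_++A_-)+(\pi-\tfrac12)(A_+-A_-)\le\pi .
$$
Therefore $a_i\le1/2$ and $A_+-A_-\ge1/3$, and
$$
g_i=\pi^2a_i(A_+-A_-)/\mathcal E_j\ge\tfrac29a_i .
$$
Evidence thus increases when margins increase. Sending all margins to infinity shows that the sign vector is legal. The first formula of the proof gives $g_i\le a_i$, and $V_j\ge-\log\pi\ge\frac23a_i$. Finally, $V_j\le\sum_i\log(1+a_i)\le b\bar a$ holds relative to any legal assignment. ∎

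For fitted states it follows that
$$
\|V\|_{p,\infty}\asymp\|a\|_{p,\infty},\qquad \|V\|_2\asymp\|a\|_2\asymp\|g\|_2,
$$
with constants depending only on $b$. If coordinate $i$ lies in a fitted query and $e_i=0$ in (2), then
$$
\tfrac29\lambda\le\frac1{a_i^+}-\frac1{a_i}=\frac{e^{\lambda g_i}-1}{a_i}\le3\lambda. \tag{6}
$$
The lower bound persists if $e_i\ge0$. In particular, every fitted state is captured when $\kappa=1$.

**Lemma 2 (Admissible steps).** *Admissible updates are exactly the maps $x^+=x+\lambda(I+P)g$ with $P$ symmetric and $\|P\|_{\rm op}\le\delta$. If $N\ge2$, every step (2) with $\|e\|_2=\delta\|g\|_2$ is produced by a Gram in (5). Every admissible step satisfies*
$$
\|V(y)\|_1-\|V(y^+)\|_1\ge\beta(1-\delta)\lambda\|g\|_2^2,\qquad \beta=1-\eta\kappa_+(b+1)/4>0. \tag{7}
$$

*Proof.* Conjugate $K$ by $\operatorname{diag}(z)$ and write the result as $\frac12(\kappa_++\kappa_-)(I+P)$. This gives the first claim. If $\|e\|_2=\delta\|g\|_2$, some reflection $I-2uu^\top$ maps $\delta g$ to $e$, and $P=\delta(I-2uu^\top)$ corresponds to a matrix in (5).

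By the Jacobian formula in Lemma 1, the Hessian of $\Phi$ is block diagonal with norm at most $(b+1)/2$. Taylor's inequality and $K^2\preceq\kappa_+K$ give $\Phi(y^+)-\Phi(y)\ge\eta\beta\kappa_-\|R\|_2^2$, which is (7). ∎

## Appendix C The Critical Orbit

### C.1 Existence and explicit bounds

With $Y=1+w-h$, system (3) becomes
$$
\dot w=wY,\qquad \dot Y=pY-f(w). \tag{8}
$$
Since $f(p)=\delta^2p^2>0$, we have $w_*>p>1$.

With $\chi=h/w^2$, the system becomes
$$
\dot w=w(1+w-\chi w^2),\qquad \dot\chi=\delta^2-(2-p)\chi-\chi w(3-2\chi w).
$$
The point $(0,\chi_0)$, with $\chi_0=\delta^2/(2-p)$, is a hyperbolic saddle whose stable manifold is the axis $w=0$. The regular orbit is the branch $w>0$ of its unstable manifold. Near $w=0$ it is therefore a smooth graph over $w$ that depends continuously on $p$. It keeps $h>0$, because $\dot h>0$ where $h=0$ and $w>0$.

While $\chi w\le3/2$, the quantity $e^{(2-p)s}(\chi-\chi_0)$ is nonincreasing in the time $s$, and it tends to zero as $s\to-\infty$. Hence $\chi\le\chi_0$ until $w$ reaches $w_1=1/(2\chi_0)$. On this arc $Y\ge1+w-\chi_0w^2$, so
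$$
Y\ge1\ \text{ until } w=w_1,\qquad Y\ge1+\frac{2-p}{4\delta^2}\ \text{ at } w=w_1. \tag{9}
$$

Along the orbit, define $H$ by
$$
2pH=2h(1+w)-h^2-\delta^2w^2=(1+w)^2-\delta^2w^2-Y^2. \tag{10}
$$
Differentiating with (8) gives $\dot H=hY$. Thus $w\,dH/dw=h$ while $Y>0$. Also $H=O(w^2)$ at the origin.

**Lemma 3 (Shooting).** *A critical value exists, and every critical value satisfies (4).*

*Proof.* The regular orbit starts in $\Omega=\{0<w<w_*,\ 0<h<1+w\}$, where $w$ increases. There are three possibilities.

- It first leaves through the top, where $Y=0$ and $w<w_*$. The crossing is transversal, since $\dot Y=-f(w)<0$.
- It first leaves through the side, where $w=w_*$ and $Y>0$. The crossing is transversal, since $\dot w>0$.
- It stays in $\Omega$. Its limit set is then an invariant subset of a vertical line $w=w_\infty>0$. This forces $Y=0$ and $w_\infty=w_*$, so $p$ is critical.

By transversality, the first two cases occur on disjoint open sets of $p$.

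Suppose $p-1<\gamma$. Then $p(2-p)>\delta^2$, so at $w_1$, (9) gives
$$
pY>p+\tfrac14>p+\frac{(p-1)^2}{4\gamma^2}=\max f .
$$
By (8), $Y$ increases from then on. Hence $Y\ge1$ throughout, and the orbit leaves through the side.

Now take any $p$ whose orbit does not leave through the top. That orbit reaches $w=1$ inside $\Omega$. With $u=w/(1+w)$, (10) gives
$$
u\frac{dH}{du}=(1+w)h\ge pH+\tfrac12\delta^2u^2 .
$$
Integrating $(u^{-p}H)'$ from zero yields $H\ge\delta^2u^2/(2(2-p))$. At $w=1$, (10) gives $H<2$, so $2-p>\delta^2/16$. Thus every $p\ge2-\delta^2/16$ leaves through the top.

Both open sets are nonempty, so they cannot cover the interval $(1,2)$. Every remaining value is critical and obeys (4). ∎

### C.2 The two special functions

Fix a critical $p$. At $(w_*,0)$, the Jacobian of (8) is
$$
\begin{pmatrix}0&w_*\\-f'(w_*)&p\end{pmatrix}.
$$
Its determinant is negative and neither eigenvector is vertical. By the stable manifold theorem, the orbit is the graph of a function $h\in C^1[0,w_*]$.

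Extend $h$ by $h(w)=1+w$ for $w>w_*$, and set $H(w)=\int_0^wh(v)\,dv/v$. This agrees with (10) on $[0,w_*]$. Let $W(r)$ be the $w$-coordinate of the orbit at time $\log r$, normalized by $W(1)=1$.

**Lemma 4 (Properties of $H$ and $W$).**

*(a) $H$ is $C^1$, $h(w)\asymp H(w)\asymp\min(w,w^2)$, and $h/H\to2$ as $w\to0$. The function*
$$
S(w)=(1+w)h-\tfrac12(h^2+\delta^2w^2)-pH \tag{11}
$$
*is nonnegative, and $S(w)\ge cw^2$ for $w\ge2w_*$.*

*(b) $W$ increases from $0$ to $w_*$, with $rW'=W(1+W-h(W))$ and $W\le C\min(r,1)$. The function $\phi(r)=h(W(r))^2-\delta^2W(r)^2$ has bounded variation and satisfies $|\phi|\le C\min(r^2,1)$. Moreover,*
$$
\int_0^\infty\phi(r)r^{-p-1}dr=0,\qquad J:=\int_0^\infty\phi(r)r^{-2}dr>0. \tag{12}
$$

*Proof.* (a) The growth estimates follow from positivity of $h$, from $h\sim\chi_0w^2$ at zero, and from the linear extension. By (10), $S=0$ on $[0,w_*]$. Beyond $w_*$, differentiation gives $wS'=-f(w)>0$, and $S\sim\gamma^2w^2/2$ at infinity.

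(b) The bound on $W$ follows from $Y=1+O(w)$ at the origin. The function $\phi$ is a $C^1$ function of the bounded monotone function $W$, and is $O(W^2)$. By (10) and $\dot H=hY$,
$$
\phi(r)=2pH(W(r))-2r\frac{d}{dr}H(W(r)).
$$
For $0<q<2$, integration by parts has no boundary terms and gives
$$
\int_0^\infty\phi(r)r^{-q-1}dr=2(p-q)\int_0^\infty H(W(r))r^{-q-1}dr .
$$
Take $q=p$ and $q=1$. ∎

### C.3 Large condition numbers

Let $p=1+\epsilon$ be critical and let $\kappa\to\infty$. Since
$$
\gamma^2w_*^2=p+\epsilon w_*, \tag{13}
$$
we have $L:=\log w_*\to\infty$. In the variable $\xi=\log w$, (8) reads $Y\,dY/d\xi=pY-f$. Using (13),
$$
F:=\int_0^Lf(e^\xi)\,d\xi=pL+\tfrac12\epsilon w_*-\epsilon-\tfrac p2+\tfrac{\gamma^2}2,
$$
so $\frac12\epsilon w_*-2\le F\le pL+\frac12\epsilon w_*$.

**Upper estimate.** Since $f\ge0$, we have $dY/d\xi\le p$. Also $Y\le2$ at $\xi=0$, and $Y=0$ at $\xi=L$. Hence
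$$
F=\tfrac12Y^2\big|_{\xi=0}+p\int_0^LY\,d\xi\le\tfrac12(2+pL)^2 .
$$
Thus $\epsilon e^L\le(2+pL)^2+4$. It follows that $\epsilon\to0$, that $L\le(1+o(1))\log(1/\epsilon)$, and that $\epsilon w_*\le(1+o(1))\log^2(1/\epsilon)$.

**Lower estimate.** Now $w_1\to1/2$, and (9) gives $Y\ge6/5$ at $w_1$ for large $\kappa$. Put $w_2=1/(10\epsilon)$. For $w\le w_2$ and $Y\ge1$, we have $pY-f\ge Y-1.1$. So $Y$ increases on $[w_1,w_2]$, which also shows $w_2<w_*$. On this interval,
$$
\frac d{d\xi}\big[Y+1.1\log(Y-1.1)\big]\ge1 .
$$
Hence $Y\ge(1-o(1))\log(1/\epsilon)$ at $w_2$. Integrating $Y\,dY/d\xi\ge-f$ from there to $L$ gives $2F\ge(1-o(1))\log^2(1/\epsilon)$.

Together the estimates give $\epsilon w_*\sim\log^2(1/\epsilon)$. By (13),
$$
\frac{\epsilon^2}{\gamma^2}=\frac{(\epsilon w_*)^2}{p+\epsilon w_*}\sim\log^2(1/\epsilon).
$$
Therefore $\epsilon\sim\gamma\log(1/\gamma)\sim(\log\kappa)/\sqrt\kappa$.

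## Appendix D Weak $\ell^p$ Capture

Fix a critical $p$ and a legal explanation $z$. For $\theta>0$, define
$$
B(r)=r^p+r^{2p-2},\qquad \Psi_\theta(a)=\max_{r>0}\frac{\sum_iH(ra_i/\theta)}{B(r)} .
$$
The ratio tends to zero as $r\to0$ and as $r\to\infty$, locally uniformly in $a$. So the maximum is attained and $\Psi_\theta$ is continuous. The term $r^{2p-2}$ will absorb the errors from discrete time and from $g\ne a$. Constants in this appendix do not depend on $\theta$.

**Lemma 5 (Norm equivalence).** *If $\|a\|_{p,\infty}\le c\theta$, then $\Psi_\theta(a)<1$. If $\Psi_\theta(a)\le1$, then $\|a\|_{p,\infty}\le C\theta$ and $\|a\|_2\le C\theta$.*

*Proof.* Put $\rho=r\|a\|_{p,\infty}/\theta$. Since $1<p<2$, Lemma 4(a) gives
$$
\sum_iH(ra_i/\theta)\le C\int_0^\infty\min(\rho k^{-1/p},\rho^2k^{-2/p})\,dk\le C\rho^p .
$$
This proves the first claim.

For the second, taking $r=1$ gives $a_i\le C_0\theta$ for a constant $C_0$. Taking $r=C_0\theta/a_{(k)}\ge1$ then gives $kH(C_0)\le2r^p$, that is, $a_{(k)}\le C\theta k^{-1/p}$. The $\ell^2$ bound follows because $p<2$. ∎

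**Lemma 6 (Invariance).** *There is $\theta_0>0$, depending only on $b$ and $\kappa$, such that for $\theta\le\theta_0$ every step (2) preserves the condition $\Psi_\theta<1$.*

*Proof.* Let a step start at $a^0$ with $\Psi_\theta(a^0)<1$, and let $v=g+e$ be its velocity. Along the update segment, $a_i^s=a_i^0e^{-s\lambda v_i}$ for $s\in[0,1]$.

Suppose there is a first $s$ with $\Psi_\theta(a^s)=1$. Write $a=a^s$, choose a maximizing $r$, and put
$$
w=ra/\theta,\qquad h_i=h(w_i),\qquad \Sigma=\sum_iS(w_i)\ge0 .
$$

**Conditions at first contact.** Maximality in $r$ gives
$$
\sum_iH(w_i)=B(r),\qquad \sum_ih_i=rB'(r)=pB(r)-(2-p)r^{2p-2}. \tag{14}
$$
For this $r$, the sum $\sum_iH(ra_i^s/\theta)$ reaches $B(r)$ from below. Its derivative in $s$ is $-\lambda\langle h,v\rangle$, so
$$
\langle h,v\rangle\le0. \tag{15}
$$

By (14), some $i$ has $h(w_i)<pH(w_i)$. Since $h/H\to2>p$ at zero, this forces $w_i\ge c$. Hence $B(r)\ge c$, so $r\ge c$ and $B(r)\le Cr^p$.

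**The velocity.** For small $\theta_0$, Lemmas 5 and 1(a) give $\|v\|_2\le C\|a^0\|_2\le C\theta$. Hence $a_i\asymp a_i^0$ and $|a_i-a_i^0|\le Ca_i|v_i|$. Both $\|a-a^0\|_2$ and $\|g-a^0\|_2$ are therefore at most $C\|a\|_\infty\|a\|_2$. With (2), this gives
$$
\|v-a\|_2\le(\delta+C\|a\|_\infty)\|a\|_2 .
$$
Now use $h_i\le Cw_i$, then $2\delta\|h\|_2\|w\|_2\le\|h\|_2^2+\delta^2\|w\|_2^2$ with (11), and finally (14):
$$
\begin{aligned}
\frac r\theta\langle h,v\rangle
&\ge\langle h,w\rangle-\delta\|h\|_2\|w\|_2-C\|a\|_\infty\|w\|_2^2\\
&\ge\sum_i\big[S(w_i)+pH(w_i)-h_i\big]-C\|a\|_\infty\|w\|_2^2\\
&=\Sigma+(2-p)r^{2p-2}-C\|a\|_\infty\|w\|_2^2 .
\end{aligned} \tag{16}
$$

**The error term.** If $w_i\le2w_*$, then $w_i^2\le CH(w_i)$. Otherwise $w_i^2\le CS(w_i)$. Thus
$$
\|w\|_2^2\le C(r^p+\Sigma),\qquad \|w\|_\infty\le C(1+\sqrt\Sigma).
$$
We have both $\|a\|_\infty\le C\theta$ and $\|a\|_\infty=\theta\|w\|_\infty/r$. Since $r\ge c$,
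$$
\|a\|_\infty\|w\|_2^2\le C\theta\Sigma+C\theta r^{p-1}(1+\sqrt\Sigma)\le C\theta(\Sigma+r^{2p-2}).
$$
For small $\theta_0$, the right side of (16) is strictly positive. This contradicts (15). ∎

*Proof of Theorem 2.* For small $c_*$, the initial state is fitted. Let $z$ be its sign vector, so that $\|a_0\|_{p,\infty}\le Cc_*$. Choose $\theta$ to be a constant multiple of $\|a_0\|_{p,\infty}$ for which Lemma 5 gives $\Psi_\theta(a_0)<1$. For small $c_*$ we have $\theta\le\theta_0$, so Lemmas 5 and 6 give
$$
\|a_t\|_{p,\infty}\le C\|a_0\|_{p,\infty}\qquad\text{for all }t .
$$
After decreasing $c_*$ again, every state is fitted with signs $z$. Lemma 1(c) then transfers the bound to $V$. Finally, (7) gives $\sum_t\|g_t\|_2^2<\infty$. Since $a_{i,t}\le\frac92g_{i,t}$, we get $a_t\to0$. ∎

## Appendix E The Isospectral Cascade

Fix a critical $p$. We prove part 2 of Theorem 3 first.

### E.1 Parameters and roles

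We choose three large constants in order: $\tau_0\ge3$, an integer $M$, and $\Lambda$. In Appendices E.1 and E.2, $c$ and $C$ do not depend on these choices. Set $C_*=b\tau_0\Lambda^{1/p}$.

A fitted query has loss below 1, so the hypothesis implies $(k/\Lambda)^{1/p}\ge\tau_0$. Let $T$ be the smallest element of $\{\tau_0,\tau_0+\lambda,\tau_0+2\lambda,\dots\}$ that is at least $(k/\Lambda)^{1/p}$. Then
$$
k\ge\Lambda,\qquad \Lambda T^p/4\le k\le\Lambda T^p .
$$
By Lemma 1(c), each of the $k$ queries contains a coordinate with $a_i\ge1/T$. Select one from each, omitting the query that contains $D$. Assign the selected coordinates three roles.

- One is the *spare*.
- Another $n=\lfloor M(T^p-T)\rfloor$ are *relays*, numbered $1,\dots,n$. Relay $i$ has the scale $s_i\in(1,T]$ defined by $M(s_i^p-s_i)=i$.
- The rest form the *reservoir*. Since $n\le4Mk/\Lambda$, it has at least $k/2$ members for large $\Lambda$.

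At each step we *steer* some coordinates by prescribing their next margins, which determines their entries $e_i$ in (2). All other coordinates except the spare get $e_i=0$. We will verify
$$
\sum_{i\text{ steered}}e_i^2\le\delta^2\|g\|_2^2. \tag{17}
$$
The spare then receives the nonnegative entry that makes $\|e\|_2=\delta\|g\|_2$. By Lemma 2, a Gram in (5) produces the step. Every unsteered coordinate in a fitted query has increasing margin.

### E.2 The four stages

**Stage 0: waiting.** Take $\lceil T/\lambda\rceil$ steps without steering. Their total duration lies in $[T,2T]$. All queries stay fitted. By (6), afterwards $\|a\|_\infty\le9/(2T)$, and every relay has $a_i\ge1/(7T)$.

The prescriptions below keep $\|a\|_\infty\le C/T$ in Stage 1, and $\|a\|_\infty\le C/\tau$ with $\tau\ge\tau_0$ in Stage 2. For large $\tau_0$, all queries therefore remain fitted, by induction on the steps. Stages 0–2 last at most $5T$ in total, so (6) gives $a_i\ge1/(16T)$ on the reservoir. Throughout these stages,
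$$
\delta^2\sum_{i\in\text{reservoir}}g_i^2\ge\frac{ck}{T^2}\ge c\Lambda T^{p-2}. \tag{18}
$$

**Stage 1: positioning.** Over $\lceil T/\lambda\rceil$ steps, move margins at constant speed so that
$$
a_i=W(T/s_i)/T\ \text{ for relays},\qquad a_i=1/T\ \text{ for }i\in D .
$$
Since $1\le W(T/s_i)\le w_*$, each relay margin moves by at most $C$. Each margin in $D$ starts between $\log(2T/9)$ and $\log(e^{k^{1/3}}+6T)$, so it moves by at most $k^{1/3}+C$. Also $0\le g_i\le C/T$. Hence
$$
\sum_{i\text{ steered}}e_i^2\le\frac{C(n+k^{2/3})}{T^2}\le C\Big(\frac M\Lambda+\Lambda^{-1/3}\Big)\frac k{T^2}.
$$
For large $\Lambda$, (18) implies (17).

**Stage 2: the cascade.** Let $\tau$ run through $T,T-\lambda,\dots,\tau_0$, and prescribe
$$
a_i=W(\tau/s_i)/\tau\ \text{ for relays},\qquad a_i=1/\tau\ \text{ for }i\in D .
$$
Consider the step from $\tau$ to $\tau-\lambda$, noting that $\tau-\lambda\ge\tau/2$. For $i\in D$ we have $|e_i|\le C/\tau$.

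For a relay, write $w_i=W(\tau/s_i)$ and $h_i=h(w_i)$. Its margin is $x_i(\tau)=\log\tau-\log W(\tau/s_i)$. By Lemma 4(b),
$$
-x_i'(\tau)=(w_i-h_i)/\tau .
$$
Because $h\in C^1[0,w_*]$ and $W$ is increasing, $|x_i''|\le Cw_i/\tau^2$ on $[\tau-\lambda,\tau]$. Taylor's theorem and Lemma 1(a) give
$$
\frac{x_i(\tau-\lambda)-x_i(\tau)}\lambda=\frac{w_i-h_i}\tau+O\Big(\frac{w_i}{\tau^2}\Big),\qquad
g_i=\frac{w_i}\tau+O\Big(\frac{w_i}{\tau^2}\Big).
$$
Thus $\tau e_i=-h_i+O(w_i/\tau)$, and
$$
\tau^2(e_i^2-\delta^2g_i^2)\le\phi(\tau/s_i)+Cw_i^2/\tau. \tag{19}
$$

We sum over the relays by comparing with integrals in the index $i=M(s^p-s)$. Monotonicity of $W$ gives
$$
\sum_{i=1}^nw_i^2\le M\int_0^\infty W(\tau/s)^2ps^{p-1}ds\le CM\tau^p .
$$
Since $\phi$ is bounded and has bounded variation,
$$
\sum_{i=1}^n\phi(\tau/s_i)\le M\int_1^T\phi(\tau/s)(ps^{p-1}-1)\,ds+C .
$$
By (12) and the substitution $r=\tau/s$, the same integral over $(0,\infty)$ equals $-J\tau$. The part over $(0,1)$ has absolute value at most $C$. The part over $(T,\infty)$ has absolute value at most $C\tau^2T^{p-2}$, because $|\phi(r)|\le Cr^2$.

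Combining these estimates with (18) and (19),
$$
\tau^2\Big(\sum_{i\text{ steered}}e_i^2-\delta^2\|g\|_2^2\Big)
\le M\big(-J\tau+C\tau^{p-1}+C\big)+(CM-c\Lambda)\tau^2T^{p-2}.
$$
Since $p-1<1$, the first term is negative for all $\tau\ge\tau_0$ once $\tau_0$ is large. This choice does not depend on $M$. The second term is negative once $\Lambda/M$ is large. This proves (17).

**Stage 3: reversal.** Take $\tau_0$ large enough that $\tau_0^p-\tau_0\ge1$. Then at least $M$ relays have $s_i\le\tau_0$, and they end Stage 2 with $a_i\ge1/\tau_0$.

Stop steering the relays. Over $\lceil1/\lambda\rceil$ steps, of total duration in $[1,4]$, move the margins in $D$ at constant speed from $\log\tau_0$ to $-\log\tau_0$. Hold the other margins of that query fixed. Since $|g_i|\le1$,
$$
\sum_{i\text{ steered}}e_i^2\le b(1+2\log\tau_0)^2 .
$$
All other queries stay fitted. By (6), the $M$ relays keep $a_i\ge1/(\tau_0+12)$, so $\delta^2\|g\|_2^2\ge cM/\tau_0^2$. Thus (17) holds once $M$ is large in terms of $\tau_0$.

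### E.3 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* After Stage 3, exactly the labels in $D$ are reversed, and $e^{-|y_i|}\le C/\tau_0$ for every $i$. If the new assignment is legal, Lemma 1(c) shows that the state is fitted. Continue without steering, with margins now taken relative to the new assignment. By (6), all margins tend to infinity. This proves part 2.

For part 1, choose $k$ attaining $\|V\|_{p,\infty}$. As in Appendix E.1, some coordinate has $a_i\ge1/T$. Since $k\ge\Lambda$ is large, its margin is at most $\log T\le\log k\le k^{1/3}$. Apply part 2 with $D=\{i\}$. ∎

*Proof of Theorem 1.* Lemma 3 gives existence and (4), and Appendix C.3 gives the asymptotic formula.

Let $p$ be critical for $\kappa$, and let $p'$ be critical for $\kappa'\ge\kappa$. Use the same $\eta$ and $\kappa_+$ for both ratios. Suppose $p'>p$. Choose $\vartheta\in(1/p',1/p)$, and take $m$ pair queries with common loss $m^{-\vartheta}$. As $m\to\infty$,
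$$
\|V\|_{p',\infty}\to0,\qquad \|V\|_{p,\infty}\to\infty .
$$
For large $m$, Theorem 2 says that no continuation admissible for $\kappa'$ changes a label. Theorem 3 supplies one that does and is admissible for $\kappa$, hence for $\kappa'$. This contradiction shows $p'\le p$, which gives monotonicity. Taking $\kappa'=\kappa$ gives uniqueness. ∎

## Appendix F Fixed Grams and Certification Delay

*Proof of Proposition 4, part 1.* We localize the standard fact that gradient descent on a smooth convex function does not increase the gradient norm.

Suppose a fitted state has $\|g_t\|_2\le\alpha_b/9$. Then $\|a_t\|_\infty\le\alpha_b/2$, and the next step has length at most $6\|g_t\|_2<\log2$. So $\|a\|_\infty\le\alpha_b$ along the whole segment, and the next state is fitted with the same labels.

Write $Q=I+P$ for the matrix in Lemma 2. Let $A$ be the average of $-\partial g/\partial x$ over the segment, so that $0\preceq A\preceq\alpha_bI$ by Lemma 1(b). Then
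$$
Q^{1/2}g_{t+1}=(I-\lambda Q^{1/2}AQ^{1/2})\,Q^{1/2}g_t .
$$
The matrix in parentheses has norm at most 1, since $\lambda\|Q\|_{\rm op}\alpha_b\le1$. Hence $g^\top Qg$ does not increase while the Gram is fixed, and $\|g\|_2$ grows by a factor of at most $\sqrt\kappa$ during each such period.

For small $c_b$, the initial state is fitted and $\kappa^{(s+1)/2}\|g_0\|_2\le\alpha_b/9$. By induction, the hypothesis above holds at every step. Convergence follows from (7). ∎

*Proof of Proposition 4, part 2.* Let $i_0$ maximize $a_i$, and put $\alpha=a_{i_0}\le1/2$. Let $O$ be the set of coordinates outside the query of $i_0$, and let $g_O$ be the initial residual with the other entries set to zero. Put $G=\|g_O\|_2\ge c\|V\|_2-\sqrt b$. We may assume $G\ge1$.

Set $u=g_O/G$, let $v$ be the standard basis vector at $i_0$, and use the fixed matrix
$$
P=-\delta(uv^\top+vu^\top).
$$
It has norm $\delta$, because $u\perp v$.

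A coordinate $i\in O$ has velocity $g_i-\delta u_ig_{i_0}$, where $0\le u_i\le\alpha$. By Lemma 1(a), its speed is at most $C\alpha$ while all margins in $O$ are within $\log2$ of their initial values. For a small constant $c_1$, induction shows that these margins move by at most $Cc_1$ as long as $\lambda t\le c_1/\alpha$. The derivative bound in Lemma 1(a) then gives
$$
|g_{i,t}-g_{i,0}|\le Cc_1a_{i,0}\le g_{i,0}/2\qquad(i\in O).
$$
Hence $\langle u,g_t\rangle\ge G/2$, and coordinate $i_0$ has velocity at most $1-\delta G/2$.

The steps that start at these times have total duration at least $c_1/\alpha$. For large $G$, the margin $x_{i_0}=\log(1/\alpha)$ therefore falls by at least $(\delta G/2-1)c_1/\alpha\ge1/\alpha$, and becomes negative. ∎

*Proof of Corollary 1.* For part 1, put $U_t=\|V(y_t)\|_1$. Since $\beta\ge1/2$, (7) and Lemma 1(c) give
$$
U_t-U_{t+1}\ge c\lambda\|V(y_t)\|_2^2\ge c\lambda U_t^2/m .
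$$
Hence $1/U_{t+1}\ge1/U_t+c\lambda/m$, and $U_t\le Cm/(\lambda t)$. Summing the first inequality over $[t,2t)$ gives a step $t'$ in that range with $\|V(y_{t'})\|_2\le C\sqrt m/(\lambda t)$. At that step,
$$
\|V(y_{t'})\|_{p,\infty}\le m^{1/p-1/2}\|V(y_{t'})\|_2\le\frac{Cm^{1/p}}{\lambda t}.
$$
Theorem 2 applies once $\lambda t\ge Cm^{1/p}$.

For part 2, the scalar Gram gives $e=0$. All states are therefore fitted, and (6) yields
$$
2+\tfrac29\lambda t\le1/a_{i,t}\le e^\mu+3\lambda t .
$$
Every loss thus lies between $c/(e^\mu+\lambda t)$ and $C/(1+\lambda t)$. For large $m$, this gives $\lambda T_{1/2}\asymp m$. It also gives $\|V(y_t)\|_{p,\infty}\ge C_*$ whenever $\lambda t\le cm^{1/p}$, so Theorem 3 shows $\lambda T_*\ge cm^{1/p}$. Part 1 gives the matching upper bound. ∎
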